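# Age of Information of CSMA/CA Based Networks Without Decoupling: A Sharp Load Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ nodes that send Bernoulli updates of total rate $\lambda\le1$ to a monitor over CSMA/CA. Packets last one slot, counters freeze, and the window doubles from a fixed $w_0\ge2$, with no cap and no retry limit. We analyze the coupled network as $N\to\infty$ and find a sharp threshold $\lambda^*\sim(\ln2/\kappa)\ln\ln\ln N/\ln\ln N$, where $\kappa$ is an explicit function of $w_0$. Fix $\delta\in(0,1)$. For $\lambda\ge(1+\delta)\lambda^*$, the average age of information (AoI) is at least of order $(N/\lambda)\ln\ln N$, whatever the buffer size. For $1/N\le\lambda\le(1-\delta)\lambda^*$ and one-packet buffers, it is $(1+o(1))N/\lambda$. The minimum long-run AoI with one-packet buffers is therefore asymptotic to $(\kappa/\ln2)\,N\ln\ln N/\ln\ln\ln N$. For larger or infinite buffers, this expression is an asymptotic lower bound in the long run. It is also their asymptotic minimum, from an empty start, over horizons between $N^2$ and any fixed power of $N$.

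## I. Introduction

Monitoring applications in the Internet of Things depend on recent data. The age of information (AoI) measures this by the time elapsed since the newest delivered update was generated [2]. When $N$ devices share a channel, the average AoI is at least of order $N$. Stabilized slotted ALOHA attains this order: its AoI is asymptotic to $N/\lambda$ at every total load $\lambda<1/e$ [3]. It is natural to ask whether CSMA/CA does the same once the update rate is well chosen.

Analyses of CSMA/CA usually follow Bianchi [4] and *decouple* the nodes, so that each attempt collides independently with a fixed probability. Other AoI studies use an idealized collision-free channel [5] or a mean-field approximation [6]. Li, Dong, Pan and Fan [1] treated the unsaturated network with unlimited doubling. Using decoupling and a geometric model of the service time, they derived a closed-form AoI. Its minimum over the update rate is of order $N$.

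Less is known about the coupled system. Aldous [7] proved that binary exponential back-off with an infinite population jams at every positive load. Goldberg and Lapinskas extended the instability to all back-off protocols [8], [9]. With $N$ queues and memoryless retransmissions, binary exponential back-off is stable at small loads [10], up to about $N^{-3/4}$ [11], and unstable at sufficiently large constant loads [12]. Metastability of exponential back-off with finitely many sources is studied in [13]. These works do not determine the best achievable AoI.

In this paper, we determine it asymptotically, with its leading constant, for the access protocol of [1] at loads $\lambda\le1$. The answer has order $N\ln\ln N/\ln\ln\ln N$, so no choice of the update rate in this range gives linear scaling. The lower bound holds for every buffer size, including the infinite buffers of [1]. The matching upper bound holds in the long run for one-packet buffers. For larger buffers we prove it only over polynomial horizons.

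The scale has a simple explanation. Chance alone produces runs of roughly $\ln N$ collisions within polynomial time. Such a run populates about $\ell=\log_2\ln N$ back-off stages, which transmit at a total rate of about $\kappa\lambda\ell$. The run sustains itself when a packet is unlikely to escape in $\ell$ attempts, that is, when $\kappa\lambda\ell>\ln\ell$.

Our proof that such a run grows adapts the argument of Aldous [7], also described in [8]. A balance of the form $\lambda\approx\ln\ell/\ell$ appears for adversarial arrivals in Bender et al. [14]. Counting time in counter decrements is a familiar way to handle freezing [15]. The new steps are to show that fresh information itself forces a jam above the threshold, and that below the same threshold a network with one-packet buffers recovers from every state.

Section II gives the model. Section III states the results on the transmission behavior and the AoI. Section IV evaluates the constant, and Section V concludes. The longer proofs are in the Appendix.

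## II. System Model

At the beginning of each slot, each of $N$ nodes independently generates an update with probability $p$. The load is $\lambda=Np$, and we assume $\lambda\le1$ unless stated otherwise. The network starts empty.

A node stores at most $K\in\{1,2,\dots,\infty\}$ packets, including the one in service, and serves them in order. An update that finds the buffer full is either discarded or replaces the newest stored update. Either convention is allowed, and neither affects the back-off. The model of [1] has $K=\infty$.

A packet *starts* in stage $0$ when it reaches the head of the line. The start is *fresh* if the packet has just arrived at an empty node, and *queued* otherwise. On entering stage $s$, the packet draws a counter uniformly from $\{0,\dots,w_s-1\}$, where $w_s=2^sw_0$ and $w_0\ge2$ is fixed. It transmits when the counter is zero. A lone transmission is delivered in that slot. After a collision, every packet involved enters its next stage in the following slot.

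Positive counters decrease by one after an idle slot and are frozen after a collision. After a success, they either all decrease or are all frozen. The text of [1] describes the first rule, and its Markov chain corresponds to the second. Our results hold for both.

Let $U_i(m)$ be the generation slot of the newest update of node $i$ delivered before slot $m$, or $0$ if there is none. We define

$$
\Delta_i(m)=m-U_i(m),\qquad \bar\Delta_T=\frac1{NT}\sum_{i=1}^N\sum_{m=1}^T\mathbb E\Delta_i(m),\qquad \bar\Delta=\limsup_{T\to\infty}\bar\Delta_T .
$$

The threshold is given by

$$
\ell=\log_2\ln N,\qquad \kappa=\Big(2-\frac1{w_0}\Big)\prod_{s\ge1}\Big(1-\frac1{w_s}\Big),\qquad \lambda^*=\frac{\ln\ell}{\kappa\ell}. \tag{1}
$$

Throughout, $\delta\in(0,1)$ and $C\ge6$ are fixed and $N$ is large. Implied constants may depend on $w_0$, $\delta$ and $C$ only. We put $L=\ell\ln N$ and $B=\lceil\ell^6L\rceil$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $N^{-\omega(1)}$.

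## III. Transmission Behavior and Average AoI of the Coupled Network

We first rewrite the network exactly on the time scale of its counters. We then describe when it jams and when it stays calm, and finally obtain the AoI.

### A. An Exact Transmission Model

Cut time after every slot in which counters decrease, and call the pieces *rounds*. The first two slots of a round are *early*, and the others are *late*. A counter $c\ge1$ drawn in round $r'$ leads to a transmission in the first slot of round $r'+c$. A transmission outside the first slot of a round is called *immediate*. It always comes from a zero counter.

Let $\mathcal F_r$ be the history before round $r$, with the values of unexpired counters hidden. A packet is *waiting* at round $r$ if its current counter was drawn in a round $r'<r$. In stage $s$, that counter has $\rho=w_s-(r-r')$ possible values left. Given $\mathcal F_r$, the hidden counters are independent and uniform on these values. Thus waiting packet $i$ transmits in round $r$ with *hazard* $h_i=1/\rho_i$, independently of the others.

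Let $G_r=\sum_ih_i$, and let $P_r$ be the conditional probability that the first slot of round $r$ is idle. For that slot, independence gives

$$
\Pr\{i\text{ succeeds}\mid\mathcal F_r\}\ge h_iP_r,\qquad \Pr\{i\text{ collides}\mid\mathcal F_r\}\le h_i(1-P_r). \tag{2}
$$

Call a round *open* if its first slot is not a collision. Then

$$
\Pr\{\text{round }r\text{ is open}\mid\mathcal F_r\}\le\theta(G_r),\qquad \theta(g)=(1+g)e^{1-g}, \tag{3}
$$

and $\theta$ is decreasing. The phrase "from any state" refers to conditioning on such a history.

We may sample all the counters of a packet in advance. Its *schedule* is the path it would follow if it were never delivered. A schedule is *clean* until its first immediate transmission. Define

$$
\kappa_0=2,\qquad \kappa_s=\Big(2-\frac1{w_0}\Big)\prod_{1\le i<s}\Big(1-\frac1{w_i}\Big)\quad(s\ge1).
$$

This is the probability of entering stage $s$ clean, summed over the two early starting positions. Note that $\kappa\le\kappa_s\le\kappa+O(2^{-s})$.

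Suppose schedules are launched at mean rate $\nu$ from each early position of rounds $1,2,\dots$, and let $1\le j<w_s$. The clean schedules that drew their stage-$s$ counter in round $r-j$ have, at round $r$, expected total hazard

$$
\nu\kappa_s\cdot\frac{w_s-j}{w_s}\cdot\frac1{w_s-j}=\frac{\nu\kappa_s}{w_s}. \tag{4}
$$

This is exact when $r\ge2w_s$, and is an upper bound otherwise.

**Lemma 1.** *Let $X_n$ be the sum of the first $n$ terms of an adapted sequence of indicators. Let its compensator $A_n$ be the sum of their conditional probabilities. With probability at least $1-2e^{-x}$, we have $X_n\le2A_n+x$ and $A_n\le2X_n+2x$ for all $n$.*

*Proof.* Apply the maximal inequality to the nonnegative supermartingales $e^{X_n-(e-1)A_n}$ and $e^{(1-1/e)A_n-X_n}$. ∎

Unless stated otherwise, we take $x=L$, so that polynomially many applications hold together w.o.p. Different applications may use different filtrations. When we count counters with given values, we reveal each counter as it is drawn.

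**Lemma 2.** *From any state, w.o.p. every round in a polynomially long period has at most $L^2$ slots. The number of slots in $R$ consecutive rounds has fourth moment $O((R\ln N)^4)$.*

*Proof.* Let $X_j$ be the number of transmitters $j$ slots from now, set to zero once the current round has ended. Then $\mathbb EX_{j+1}\le\mathbb EX_j/2+\lambda/2$. For $j=\lceil\log_2N\rceil$ we get $\mathbb EX_j\le2$, so $X_j\le3$ with probability at least $1/2$. If the round continues, the next slot is then idle with probability at least $2^{-4}$. Hence the round ends within $j+2$ slots with probability at least $1/32$, from any state. Both claims follow. ∎

### B. Jamming and Recovery

Let $E_r$ be the number of empty nodes just before round $r$. Let $G_r^+$ be the part of $G_r$ due to packets with $\rho_i\ge N^{0.1}$. We say that round $r$ *ignites* if one of the following holds:

- **(A)** $pE_r\ge(1+\delta/2)\lambda^*$;
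- **(B)** $pE_r\ge(\ln N)^{-0.2}$ and $G_r^+\ge\sqrt{\ln N}$.

**Proposition 1.** *Let $\lambda^*\le\lambda\le1$ and $J=\lfloor\ln\ln N/(20p)\rfloor$. From any igniting round, with probability $1-o(1)$, at most $10N$ packets are delivered in the next $J$ slots.*

*Proof.* See Appendix A. ∎

For the next result, number the rounds from a given round and group them into *blocks* of $B$ rounds. Let $\sigma$ be the first slot by which some $B$ consecutive slots have contained more than $2L$ queued starts. If $K=1$, then $\sigma=\infty$.

**Proposition 2.** *Let $\lambda\le(1-\delta)\lambda^*$. There is a sequence $\eta=\eta_N\to0$ with the following property. Call a block calm if $\sum_r(1-P_r)\le\eta B$ on it. Then, w.o.p., among the first $N^C$ blocks:*

1. *if $K=1$ and $G_1\le5$, every block that begins after round $N^2$ is calm;*
2. *if $K$ is arbitrary and the network is empty before round $1$, every block completed before $\sigma$ is calm.*

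*Proof.* See Appendix B. ∎

**Proposition 3.** *Let $K=1$. From any state, w.o.p. one of the next $N^3$ rounds has $G_r\le5$.*

*Proof.* See Appendix C. ∎

### C. Average AoI of the Network

**Theorem 1.** *Let $(1+\delta)\lambda^*\le\lambda\le1$. For large $N$, every buffer size $K$ and every $T\ge N^2$,*

$$
\bar\Delta_T\ge\frac{\delta}{2000}\cdot\frac{\ln\ln N}{p}.
$$

*The same bound therefore holds for $\bar\Delta$.*

*Proof.* See Appendix D. ∎

**Theorem 2.** *Let $1/N\le\lambda\le(1-\delta)\lambda^*$.*

1. *If $K=1$, then $\bar\Delta=1/p+O(\sqrt N\ln N)$.*
2. *For every $K$ and every $T\le N^C$, we have $\bar\Delta_T\le1/p+O(\sqrt N)$.*

*Proof.* See Appendix E. ∎

Together, these give the optimal freshness.

**Theorem 3.** *For $K=1$, as $N\to\infty$,*

$$
\inf_{0<p\le1/N}\bar\Delta=(1+o(1))\,\frac{\kappa}{\ln2}\cdot\frac{N\ln\ln N}{\ln\ln\ln N}. \tag{5}
$$

*For every $K\le\infty$, the right side is a lower bound on $\inf_{p\le1/N}\bar\Delta$. It also equals $\inf_{p\le1/N}\bar\Delta_T$ whenever $N^2\le T\le N^C$.*

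*Proof.* The right side is $(1+o(1))N/\lambda^*$. If $(1+\delta)\lambda^*\le\lambda\le1$, Theorem 1 gives an AoI of at least $\delta N\ln\ln N/2000$, which is of larger order.

For every $p$, the absence of arrivals gives $\Pr\{\Delta_i(m)>j\}\ge(1-p)^j$ for $0\le j<m$. Hence $\lambda\le(1+\delta)\lambda^*$ and $T\ge N^2$ imply

$$
\bar\Delta_T\ge(1-o(1))\frac{N}{(1+\delta)\lambda^*}.
$$

For the upper bounds, take $\lambda=(1-\delta)\lambda^*$ in Theorem 2. Finally let $\delta\to0$. ∎

**Remark 1.** For $K=\infty$ and $p>1/N$, the backlog grows linearly and $\bar\Delta=\infty$. So in the model of [1], the long-run lower bound holds over all packet rates.

**Remark 2.** Fix $0<\lambda<(\ln2)/2$. At the smaller root of the fixed-point equations of [1], the collision probability stays below $1/2$ and the mean service time stays bounded. The formula of [1] then gives $N/\lambda+O(1)$. By Theorem 1, the true AoI is larger by a factor that tends to infinity.

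## IV. Numerical Results

The table evaluates the constants in (1) and (5).

| $w_0$ | 2 | 4 | 8 | 16 | 32 |
|---|---|---|---|---|---|
| $\kappa$ | 0.866 | 1.348 | 1.650 | 1.819 | 1.908 |
| $\kappa/\ln2$ | 1.25 | 1.94 | 2.38 | 2.62 | 2.75 |

The constant reflects two effects of freezing. A jammed round typically lasts two slots, so it collects twice the arrivals. On the other hand, a packet that draws a zero counter usually escapes while the others are frozen. The second effect weakens as $w_0$ grows.

The iterated logarithms grow very slowly. These constants describe the limit, and should not be used to choose $w_0$ for a network of practical size.

## V. Conclusion

We analyzed unsaturated CSMA/CA with unlimited doubling and no decoupling assumption. With one-packet buffers, the AoI follows $N/\lambda$ up to the vanishing load $\lambda^*$, and then increases by a factor of order at least $\ln\ln N$. This fixes the optimal load and the optimal AoI over $\lambda\le1$ to first order. Larger buffers cannot improve on this optimum, and they attain it over polynomial horizons. We have not proved that they attain it in the long run. Finite buffers with $\lambda>1$, and packets longer than one slot, also remain to be studied.

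## Appendix

### A. Proof of Proposition 1

Put $\varepsilon=\delta/100$. We give a growth argument and then apply it twice.

**Growth.** Suppose that at least $n_0$ nodes are empty throughout the period considered. In each early slot, read the arrivals and schedules of the $n_0$ lowest-indexed empty nodes from an array sampled in advance, indexed by round, position and rank. The lowest-ranked arrival at a given round and position is called a *ticket*. Tickets are independent, and each is present with probability $\nu=1-(1-p)^{n_0}$.

Let $R\to\infty$ and $g$ satisfy

$$
\nu\ge R^{-\varepsilon/2},\qquad g\le(1-5\varepsilon)\kappa\nu\log_2R,\qquad\theta(g)=o(\nu). \tag{6}
$$

For $r>R$, let $S_r=\{s:r^\varepsilon\le w_s\le r/2\}$. Then $|S_r|\ge(1-2\varepsilon)\log_2R$. For $s\in S_r$, let $H_{r,s}$ be the total hazard at round $r$ of the clean ticket schedules in stage $s$ that have $\rho\ge\varepsilon w_s$.

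With probability $1-o(1)$, the following hold for all $r>R$ and $s\in S_r$:

1. $H_{r,s}\ge(1-2\varepsilon)\kappa\nu$.
2. Among the $2w_s$ rounds preceding $r$, at most $\varepsilon^2\kappa\nu w_s/2$ are open and have $G\ge g$.

Indeed, $H_{r,s}$ is a sum of independent terms in $[0,1/(\varepsilon w_s)]$. By (4), its mean is at least $(1-\varepsilon-1/w_s)\kappa\nu$. The count in item 2 has compensator at most $2w_s\theta(g)=o(\nu w_s)$, by (3). Chernoff's bound and Lemma 1, with $x=\varepsilon^2\kappa\nu w_s/4$, bound each failure probability by $2e^{-\Omega(\nu w_s)}$. Since $\nu w_s\ge r^{\varepsilon/2}$, the sum over $r$ and $s$ is $o(1)$.

Assume also that every open round among the first $R$ has $G\ge g$. We show by induction that $G_r\ge g$ for $r>R$.

A clean ticket schedule fails to describe a real packet only if its starting slot did not occur, or if the packet was delivered in the first slot of a round. Both require an open round, and each open round removes at most two tickets in this way. The tickets counted in $H_{r,s}$ started within the preceding $2w_s$ rounds. By item 2 and the induction hypothesis, at most $\varepsilon^2\kappa\nu w_s$ of them were removed, at a total cost in hazard of at most $\varepsilon\kappa\nu$. Thus

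$$
\text{the real stage-}s\text{ packets with }\rho\ge\varepsilon w_s\text{ have total hazard at least }(1-3\varepsilon)\kappa\nu. \tag{7}
$$

Summing over $S_r$ gives $G_r\ge g$.

**Case (B).** Take

$$
n_0=\lceil(\ln N)^{-0.3}/p\rceil,\qquad R=\lceil N^{0.05}\rceil,\qquad g=\tfrac12\sqrt{\ln N}.
$$

These satisfy (6). The number of initially empty nodes with no arrival in $J$ slots is binomial, with mean at least $(1-o(1))(\ln N)^{-0.25}/p$. It exceeds $n_0$ with probability $1-o(1)$.

Each packet counted in the initial $G^+$ transmits within $R$ rounds with probability at most $R/N^{0.1}=o(1)$. Hazards increase while a packet waits. By Markov's inequality, $G_r\ge g$ throughout the first $R$ rounds with probability $1-o(1)$. The growth argument extends this to all rounds in the $J$ slots.

Since $J=O(N\ell^2)$, the number of first-slot deliveries is at most $2J\theta(g)+L=o(N)$. A new packet has no zero counter with probability $\prod_{s\ge0}(1-1/w_s)>1/4$. Such a packet can be delivered only in a first slot, so at most $N+o(N)$ of them start. By Lemma 1, there are at most $8N+o(N)$ starts in total. Hence there are at most $9N+o(N)$ deliveries.

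**Case (A).** Take

$$
n_0=\lceil(1+\delta/4)\lambda^*/p\rceil,\qquad R=\lceil(\ln N)^{1-\varepsilon}\rceil,\qquad g=(1+\delta/8)\ln\ell.
$$

Here $\nu=(1+\delta/4+o(1))\lambda^*$, so (6) follows from (1).

In each first slot, reserve the next $\lceil\delta\lambda^*/(8p)\rceil$ empty nodes, and read their arrivals and counters from a second, independent array. Both groups exist for $N^{0.6}$ slots w.o.p., because only $O(N^{0.6})$ updates arrive in that time.

Divide the rounds into trials of length $R$. A trial succeeds if, in each of its first slots, at least two reserved nodes receive an update and draw zero. This has probability at least $\ell^{-2R}=N^{-o(1)}$. So, with probability $1-o(1)$, one of the first $N^{0.1}$ trials succeeds.

Number the rounds from the beginning of the first successful trial. None of the first $R$ rounds is open. The location of the trial depends only on the second array, so the bound for item 1 is unchanged. Item 2 now concerns only rounds after the end of the trial, which is a stopping time. Its bound is therefore unchanged too.

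Apply (7) at $r=\lceil\sqrt N\rceil$. By Lemma 2, this round is reached within $N^{0.6}$ slots of ignition. The stages with $N^{0.2}\le w_s\le N^{0.4}$ give $G_r^+=\Omega(\nu\ln N)$, which exceeds $\sqrt{\ln N}$. Also $pE_r\ge\lambda^*$. Thus (B) holds within $N^{0.6}$ slots. Applying case (B) at the first such round completes the proof. ∎

### B. Proof of Proposition 2

Put $\mu=(1-\delta)\lambda^*$, $c_0=e^{-101}$ and $u=\lceil2/\delta\rceil+1$. Note that $L\le\mu^2B$. Let $k$ be the first stage with $w_k\ge16B$, so that $k=(1+o(1))\ell$.

Packets waiting at round $1$ are *old*, and all others are *new*. A new packet is *low* in stages below $k$, and *high* afterwards. A low packet started fewer than $32B$ rounds ago. A counter is *extreme* if it is zero or is one of the $u$ largest values of its window.

Let $\tau$ be the first slot at which one of the following happens:

- **(a)** a block reaches its $(3B+1)$-th slot;
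- **(b)** a block ends with $\sum_rP_r<c_0B$;
- **(c)** $\sigma$ or the end of block $N^C$ is reached.

All counts of real events below are taken up to $\tau$. We apply Lemma 1 polynomially many times, and show that w.o.p. neither (a) nor (b) occurs at $\tau$.

Up to $\tau$, any $R\ge B$ consecutive rounds contain $O(R)$ slots. They therefore contain

$$
O(\mu R)\text{ arrivals and }O(\mu R)\text{ starts}. \tag{8}
$$

**Step 1: old packets.** Reveal their schedules one counter at a time, and let $\rho_i$ be the value at round $1$. The $j$-th future attempt of packet $i$, for $j\ge0$, falls in a given block with conditional probability at most $2^{-j}B/\rho_i$. These bounds sum to $2BG_1\le10B$. Lemma 1 bounds the number of attempts, and a second application bounds the hazards:

$$
\sum_{r\in\text{block}}G_r^{\rm old}\le50B. \tag{9}
$$

If the block begins after round $N^2$, the current counter can reach it only if $\rho_i\ge N^2$. A later counter can reach it only if its window is at least $N^2/2$. The compensator is then $O(B/N)$, and the sum in (9) is $O(L)=o(B)$.

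The total number of extreme counters of old packets has compensator at most $2(u+1)G_1$. That number is therefore $O(L)$.

**Step 2: high packets.** For $s\ge k$, let $x_sw_s$ be the largest number of stage-$s$ draws by new packets in $w_s$ consecutive rounds. By (8), $x_s=O(\mu)$. We claim that

$$
\sum_{s\ge k}x_s=O(\mu). \tag{10}
$$

Fix $s\ge k$ and an interval of rounds. Suppose that $n$ new packets enter stage $s$ in that interval, and that they make $d$ draws in stages $s$ and above. Call a draw *long* if its value is at least half its window $w$. At least $d/4-L$ of the draws are long, and at most $n$ of these have not expired.

The wait of an expired long draw includes at least $w/4$ rounds that form complete blocks ending before $\tau$. Its hazard is at least $1/w$ throughout. By (2), it contributes at least $c_0/4$ to the compensator of the first-slot deliveries of these packets. There are at most $n$ such deliveries, so

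$$
\frac{c_0}{4}\Big(\frac d4-L-n\Big)\le2n+2L.
$$

Thus $d\le C_1(n+L)$ for an absolute constant $C_1$. In particular, at most $C_1(n+L)/j$ of these packets reach stage $s+j$.

The packets that enter stage $s+j$ during $w_{s+j}$ rounds entered stage $s$ during an interval of $2w_{s+j}$ rounds. For that interval, $n\le2x_sw_{s+j}$. Taking $j=\lceil4C_1\rceil$ gives

$$
x_{s+j}\le x_s/2+L/w_{s+j}.
$$

Only finitely many $x_s$ are nonzero, so summing over $s\ge k$ proves (10).

At most $2x_sw_s$ stage-$s$ draws can affect a given block. Each lands in the block with probability at most $B/w_s$, and is extreme with probability at most $(u+1)/w_s$. By (10), each block contains $O(\mu B)$ high attempts and is affected by $O(L)$ extreme high counters.

**Step 3: the effects of freezing.** Let $s_0$ be the first stage with $w_{s_0}\ge\mu^{-1/2}$. By (8) and Lemma 1, the packets that start in a given block draw $O(\mu B)$ extreme counters in total. They draw $O(\mu^{3/2}B)$ zero counters in stages above $s_0$.

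Together with Steps 1 and 2, this shows that each block is affected by $O(\mu B)$ extreme counters. There are two consequences.

- A hazard above $1/u$ requires an extreme counter and lasts at most $u$ rounds. So it occurs in $O(\mu B)$ rounds per block.
- Each late slot follows an immediate transmission. So there are $O(\mu B)$ late slots per block, which rules out (a).

It follows that $O(\mu^2B)$ starts per block are late or queued. These packets draw $O(\mu^2B)$ zero counters.

Call an early arrival *crowded* if another early arrival occurs within $2w_{s_0}$ rounds of it. The number of early arrivals in a block that follow another one so closely has compensator $O(\mu B\cdot\mu w_{s_0})$. Every other crowded arrival directly precedes such an arrival. Hence there are $O(\mu^{3/2}B)$ crowded arrivals per block.

Call an immediate transmission *common* if its packet had a fresh early start and is in a stage at most $s_0$. By the preceding bounds, $O(\mu^{3/2}B)$ immediate transmissions per block are not common. If a collision contains two or more common transmissions, all of those belong to crowded arrivals. A collision with exactly one common transmission also contains one that is not common. Therefore $O(\mu^{3/2}B)$ packets per block collide outside a first slot.

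Call a waiting low packet *regular* if it had a fresh early start and has made no immediate transmission. We have shown that $O(\mu^{3/2}B)$ other low packets wait during any block. They make $O(k\mu^{3/2}B)=o(B)$ attempts while low. Adding the high attempts and applying Lemma 1, we obtain

$$
\sum_{r\in\text{block}}\big(G_r^{\rm new}-G_r^{\rm regular}\big)=o(B). \tag{11}
$$

**Step 4: regular packets.** For each round, early position and node, sample an arrival indicator and a schedule in advance. Use them whenever the corresponding slot or fresh start occurs. Let $H_r$ be the total hazard at round $r$ of the clean schedules of all these arrivals in stages below $k$, whether or not they are used. Then $G_r^{\rm regular}\le H_r$. By (4) and independence,

$$
\mathbb EH_r\le\mu\sum_{s<k}\kappa_s=(1-\delta+o(1))\ln\ell,\qquad \operatorname{Var}H_r\le2\mu\sum_s\frac{1+\ln w_s}{w_s}=O(\mu).
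$$

Hence $Y=\sum_{r\in\text{block}}(H_r-\mathbb EH_r-1)^+$ has mean $O(\mu B)$.

Adding one schedule increases $Y$ by at most $b=k(1+\ln w_k)=O(\ell^2)$. Reveal the $O(NB)$ relevant entries one at a time. The Doob martingale of $Y$ has increments at most $b$. Each has conditional variance at most $pb^2$, since an entry is empty with probability $1-p$.

Freedman's inequality [16] states that a martingale with increments at most $b$ and total conditional variance at most $V$ gains $y$ with probability at most $\exp(-y^2/(2V+2by))$. Here $V=O(\mu B\ell^4)$, and $y=\mu B$ gives a bound below $e^{-L}$. Thus $Y=O(\mu B)$ w.o.p. In particular, $H_r\le\mathbb EH_r+2$ in all but $o(B)$ rounds of each block.

**Step 5: most first slots are free of new packets.** Consider a block completed by $\tau$. By (9), (11) and Steps 3 and 4, there is a set $\mathcal T$ of $(1-o(1))B$ of its rounds in which:

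- $G_r\le(1-\delta+o(1))\ln\ell$;
- every hazard is at most $1/u$;
- no queued start is due in the first slot.

For $r\in\mathcal T$,

$$
P_r\ge(1-\mu)\prod_i(1-h_i)\ge(1-\mu)e^{-(1+\delta/2)G_r}\ge\ell^{-1+\delta/2}. \tag{12}
$$

By (8) and Step 2, the block delivers $O(\mu B)$ new packets. Lemma 1 and (2) give $\sum_rP_rG_r^{\rm new}=O(\mu B)$. Therefore

$$
\sum_{r\in\mathcal T}G_r^{\rm new}=O(\mu\ell^{1-\delta/2}B)=o(B).
$$

Insert this into the middle bound of (12). Jensen's inequality yields

$$
\sum_{r\in\text{block}}P_r\ge(1-o(1))B\exp\Big(-\frac2B\sum_{r\in\text{block}}G_r^{\rm old}\Big).
$$

By (9), this exceeds $c_0B$, which rules out (b). If there are no old packets, or if the block begins after round $N^2$, the right side is $(1-o(1))B$. All estimates are uniform over blocks and initial states, which proves the proposition. ∎

### C. Proof of Proposition 3

Put $M=N^2$. Let $\zeta$ be the first round with $G_r\le5$, capped at $M+1$. Before $\zeta$, a waiting packet that transmits collides with conditional probability at least $1-e^{-4}$.

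Consider a packet that starts before $\zeta$, and let $s$ be the first stage with $w_s\ge2M+2$. Suppose that it draws positive counters and is not delivered in stages below $s$, and that its stage-$s$ counter exceeds $M$. Then it is not delivered before $\zeta$. So it is the last packet of its node to start before $\zeta$ with conditional probability at least

$$
\tfrac18(1-e^{-4})^s=\Omega(M^{-0.03}).
$$

Each node therefore starts $O(M^{0.03})$ packets before $\zeta$ in expectation. Each packet makes at most $1+\sum_j\min(1,M/w_j)=O(\ln M)$ attempts in $M$ rounds in expectation. Since hazards are the conditional probabilities of attempts,

$$
5M\Pr\{\zeta>M\}\le\mathbb E\sum_{r<\zeta}G_r=O(NM^{0.03}\ln M)=o(M).
$$

Thus $\Pr\{\zeta>M\}\le1/2$ from every state. Repeating the argument $N$ times proves the claim. ∎

### D. Proof of Theorem 1

We show that, from any state at the end of slot $t$, with probability $1-o(1)$,

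$$
\sum_{i=1}^N\sum_{t<m\le t+4J}\Delta_i(m)\ge\frac{\delta NJ^2}{22}. \tag{13}
$$

Averaging over disjoint windows then gives $\bar\Delta_T\ge(1-o(1))\delta J/88$, because $J=o(N^2)$. This implies the theorem.

Say that a node is *refreshed* in an interval if it delivers, within the interval, an update generated in it. A node that is not refreshed during $J$ slots accumulates an age sum of at least $J^2/2$ there. We may therefore assume that at least $(1-\delta/8)N$ nodes are refreshed in each of $(t,t+J]$ and $(t+J,t+2J]$.

Suppose that a round beginning in $I=(t+J,t+3J]$ ignites, and apply Proposition 1 to the first such round. A node with $d_i$ deliveries in $J$ slots has an age sum of at least $J^2/(2(d_i+1))$. Since $\sum_id_i\le10N$, convexity gives (13). It remains to show that, under our assumption, the absence of ignition has probability $o(1)$.

**Step 1: many nodes stay empty.** Let node $i$ hold $Q_i$ packets at time $t$. Let $\tau_i$ be the slot of its $Q_i$-th subsequent delivery, with $\tau_i=t$ if $Q_i=0$. A node refreshed in $(t,t+J]$ has $\tau_i\le t+J$.

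Until $\tau_i$, the arrivals of node $i$ after $t$ have no effect on the channel. We may hide them and reveal them all at $\tau_i$. Conditionally on the information revealed earlier, node $i$ has no arrival in $(t,t+3J]$ with probability $(1-p)^{3J}\sim(\ln N)^{-0.15}$.

By Lemma 1, at least $N(\ln N)^{-0.15}/3$ nodes are then empty throughout $I$. So $pE_r\ge(\ln N)^{-0.2}$ there. If no round ignites, then $G_r^+<\sqrt{\ln N}$ for every round beginning in $I$.

**Step 2: few packets back off far.** Let $d$ be the number of draws during $I$ with windows in $[N^{0.2},N^{0.3})$. At least $d/4-L$ of them have a value of at least half their window. At most $N$ have not expired by the end of $I$. Each of the others contributes at least $1/2$ to $\sum_rG_r^+$. Hence $d=O(J\sqrt{\ln N})$.

A packet that starts in $I$ and reaches a window of at least $N^{0.3}$ during $I$ makes $\Omega(\ln N)$ such draws. There are thus $O(J/\sqrt{\ln N})=o(N)$ such packets.

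**Step 3: most nodes become empty.** At least $(1-\delta/8-o(1))N$ nodes are refreshed in $(t+J,t+2J]$ and own none of the packets of Step 2. During $(t+2J,t+3J]$, such a node serves only packets that arrived and started in $I$. W.o.p. it has at most $2L$ of these, and each is served within $O(N^{0.3})$ rounds.

By Lemma 2, at least $J/L^2-1$ rounds begin in $(t+2J,t+3J]$. Each of these nodes is empty before all but a fraction $o(1)$ of them. By averaging, one of these rounds satisfies

$$
pE_r\ge(1-\delta/8-o(1))(1+\delta)\lambda^*\ge(1+\delta/2)\lambda^*.
$$

That round ignites, which completes the proof. ∎

### E. Proof of Theorem 2

Enlarge $\eta$, if necessary, so that $\eta\ge N^{-0.01}$. Suppose that a packet draws from a window $w\ge N^{0.1}$ in round $r'$, and let $\zeta$ be a stopping round. The counter is zero or exceeds $(1-\sqrt\eta)w$ with probability at most $1/w+\sqrt\eta$. Otherwise the hazard at the time of transmission is at most $1/(\sqrt\eta w)$. By (2), conditionally on the history before the draw,

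$$
\Pr\{\text{this attempt collides by round }\zeta\}\le\frac1w+\sqrt\eta+\frac1{\sqrt\eta w}\,\mathbb E\!\!\sum_{r'<r\le\min(r'+w,\zeta)}\!\!(1-P_r). \tag{14}
$$

This is at most $\gamma=6\sqrt\eta=o(1)$ whenever the expectation is at most $4\eta w$. That condition holds, in particular, if $\zeta$ stops no later than the end of the first block met that is not calm.

**Part 1.** By Propositions 2 and 3, from any state, w.o.p. rounds $2N^3$ to $N^6$ are covered by calm blocks. Splitting a window $w\ge N^5$ into pieces of $N^5$ rounds shows that the expectation in (14) is at most $4\eta w$, even with $\zeta=\infty$. Hence

$$
\text{from any state, an attempt with window }w\ge N^5\text{ collides with probability at most }\gamma. \tag{15}
$$

Fix a node and a slot $m>N^5$. Let $\mathcal A$ be the event that the node starts a packet in slot $m$, so that $\Pr\mathcal A\le p$. Apply Propositions 3 and 2 from the first round that begins after slot $m-N^5$. By Lemma 2, w.o.p. the blocks have begun before $m$, and they are calm from slot $m$ through the next $2N^5$ rounds.

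Let $s_1$ and $s_2$ be the first stages with windows at least $\sqrt N$ and $N^5$, respectively. Apply (14) successively, stopping at the end of the first block from $m$ onward that is not calm. For $s_1\le s\le s_2$, this gives

$$
\Pr\{\mathcal A,\text{ the packet reaches stage }s\}\le p\gamma^{s-s_1}+N^{-\omega(1)}\le2p\,64^{-(s-s_1)}.
$$

The last inequality uses $p\ge N^{-2}$. By (15), the final bound holds for all $s\ge s_1$.

Let $S$ be the service time of the packet, in slots. If it is delivered by stage $s$, its service meets at most $2w_s$ rounds. Lemma 2 and the Cauchy–Schwarz inequality give

$$
\mathbb E[S^2;\mathcal A]=O\Big(p\sum_{s\ge s_1}(w_s\ln N)^2\,8^{-(s-s_1)}\Big)=O(pN\ln^2N). \tag{16}
$$

Using only (15), the same calculation bounds the second moment of every service time by a constant that depends on $N$ but not on the state. Boundary terms therefore vanish in long-run averages.

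Let $S_j$ be the successive service times of the node, and let $I_j$ be the number of empty slots after service $j$. Given the past, $I_j$ is geometric, with second moment at most $2/p^2$. The age sum between deliveries $j$ and $j+1$ is at most $(S_j+I_j+S_{j+1})^2/2$. At most $pT$ services start in $T$ slots in expectation. Summing over them, and using (16) and Minkowski's inequality, we obtain

$$
\bar\Delta\le\frac p2\Big(\frac{\sqrt2}p+O(\sqrt N\ln N)\Big)^2=\frac1p+O(\sqrt N\ln N).
$$

The reverse bound $\bar\Delta\ge1/p$ follows from $\Pr\{\Delta_i(m)>j\}\ge(1-p)^j$.

**Part 2.** In (14), stop at the round containing $\sigma$ or at the end of the first block that is not calm, whichever comes first. A given packet reaches a window of at least $N^{0.3}$ by then with probability at most $\gamma^{0.2\log_2N-1}=N^{-\omega(1)}$. By Proposition 2 and a union bound, w.o.p. no packet does so by slot $\min(\sigma,N^C)$. By Lemma 2, services up to that slot last $O(N^{0.3}L^2)$ slots.

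W.o.p., no node receives more than $2L$ updates in $\sqrt N$ consecutive slots. Up to slot $\min(\sigma,N^C)$, therefore, no node stays nonempty for $\sqrt N$ slots.

Consider $B$ consecutive slots in this period, and the interval of $2\sqrt N$ slots that ends with them. Each queued start in the $B$ slots corresponds to a distinct arrival in the interval that is not the first at its node. The interval contains $O(\sqrt N)$ arrivals, so the number of these repeated arrivals has compensator $O(\sqrt N\cdot p\sqrt N)=O(1)$. By Lemma 1, that number is below $2L$. Hence $\sigma>N^C$ w.o.p.

Finally, fix a node and a slot $m\le N^C$. Let $v$ be its last arrival slot before $m-\sqrt N$, or $0$ if there is none. On the preceding event, the busy period containing $v$ began after $v-\sqrt N$ and ended before $m$. Thus $\Delta_i(m)\le m-v+\sqrt N$. Off that event, $\Delta_i(m)\le N^C$. Taking expectations gives $\mathbb E\Delta_i(m)\le1/p+O(\sqrt N)$. ∎
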